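\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tc}{\theta^\circ}
\newcommand{\tb}{\theta^\bullet}
\newcommand{\qd}{\hfill$\blacksquare$}

\begin{document}

\title{Survival of the Truth in Linear Social Learning\\ over Weakly-Connected Graphs Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diffusion social learning with arithmetic averaging of beliefs over weakly-connected graphs. The limiting beliefs of the receiving agents are known in closed form when their observations cannot tell the senders' states from their own. We prove that, without this assumption, no algorithm can even decide whether the receiving agents end up discarding their true state. This holds for a fixed (large) finite set of states, one sending agent, one receiving sub-network of unrestricted size, and independent binary signals with positive rational likelihoods from which each receiving agent could identify the truth alone. In the networks that we construct, which have no self-loops in the receiving part, the truth is discarded with probability one if a counter machine runs forever and with probability zero if it halts, for all positive priors. Total influence (``mind control'') is also undecidable when there are several senders and a receiving sub-network need not hear all of them.
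\end{abstract}

\section{Introduction and Related Works}

In non-Bayesian social learning, each agent keeps a probability vector over finitely many states. It corrects this vector by Bayes' rule when a private signal arrives, and averages the outcome with the vectors of its neighbors. If the network is strongly-connected and all signals come from one identifiable state, the agents learn that state almost surely \cite{jad,zhao}. They do so at an exponential rate given by a Lyapunov exponent \cite{kayaalp}.

\subsection{Weak Graphs with Informative Observations}

Salami, Ying, and Sayed \cite{salami} studied what happens when some sub-networks send beliefs without receiving any, and different sub-networks observe different states. They assumed that the signals of the receiving agents cannot distinguish the senders' states from their own. Under this assumption, they proved that the receivers' beliefs converge to an explicit mixture of the senders' states. The design of this mixture was taken up in \cite{control}.

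When the assumption fails, the receiving agents have evidence against what they are told, and an example in \cite{salami} shows that their beliefs may fluctuate forever. The self-aware agents of \cite{salami} restore the mixture approximately, by giving little weight to their signals. For geometric averaging of beliefs, Matta, Bordignon, Santos, and Sayed \cite{matta} removed the assumption and again found the limits in closed form. For the arithmetic rule of \cite{salami}, these works leave a basic question unanswered: {\em given the weights and the likelihoods, does the evidence keep the receivers' true state alive, or is that state eventually discarded?}

\subsection{An Undecidable Problem}

We show that no algorithm answers this question (Theorem~\ref{th1}). One misinformed sender suffices. The signals can be binary and independent, and the set of states can be fixed in advance, with the number of agents left free. The obstruction is not sensitivity to priors or to luck: in our networks the truth is discarded with probability zero or one, and the answer is the same for all positive priors. Hence the formulas of \cite{salami,matta} have no computable counterpart that covers arithmetic averaging in general.

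We know of no earlier undecidability result for non-Bayesian social learning. For fully Bayesian agents, the computation that an agent must perform is PSPACE-hard \cite{hazla}; here each agent performs one elementary update per step. The closest results come from other areas. Andrade, Frongillo, and Piliouras \cite{andrade} proved that deterministic replicator dynamics is Turing complete from exactly specified initial conditions. Gamarnik \cite{gamarnik} proved that stability of constrained random walks is undecidable, and Gamarnik and Katz \cite{katz} did the same for fluid Skorokhod problems with a given starting point. Those constructions prescribe the transitions exactly and simulate the machine deterministically. In the other direction, noise with a density can make long-run statistics computable \cite{braverman}. The noise in social learning is multiplicative, and it leaves room for computation among very small beliefs.

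\subsection{Computing with Vanishing Beliefs}

We first make the states compete as the species of a Leslie--Gower model do \cite{leslie}. Some states then dominate in turn for geometrically growing periods, as in the cycles of May and Leonard \cite{may}, and serve as a clock. A cyclic clock made of reflected coordinates also appears in \cite{katz}. Numbers are stored as differences between log-beliefs, and the clock applies to them a piecewise-linear map that encodes a counter machine, in the spirit of \cite{blondel}. The growth rates that govern small beliefs are the invasion rates of stochastic ecology \cite{benaim}, and we control them by contraction on average \cite{diaconis}.

Three difficulties are particular to the present problem. First, Bayes' rule favors the state that generates the signals, and this advantage must be offset. Second, the growth rates are known only approximately, while an endless computation needs exact arithmetic. We obtain exactness from a symmetry of the network, which rests on the fact that Bayesian updates commute. Third, the agents start from arbitrary priors. The fluctuations of the signals will themselves start the computation, and restart it after every failure.

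\textit{Notation:} Logarithms are in base $2$, $u_+=\max(u,0)$ is taken entrywise, and $\|\cdot\|$ is the maximum norm. The $C^1$ norm of a function $f$ is $\sup(|f|+\sum_j|\partial_jf|)$, maximized over components. We write $F^m$ for the $m$-th iterate of a map $F$. Constants $C$ may change from line to line.

\section{Diffusion Learning over Weak Graphs}

\subsection{Weak Network Model}

We use the model of \cite{salami}. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The agents form sending and receiving sub-networks, so that
\begin{equation}
A=[a_{\ell k}]=\begin{bmatrix}T_{SS}&T_{SR}\\0&T_{RR}\end{bmatrix}.
\end{equation}
A sending sub-network listens only to itself and has a primitive combination matrix. A receiving sub-network also listens to outside agents. Any two of its agents are joined by directed paths, and self-loops are not required.

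\subsection{Diffusion Social Learning}

Each sub-network has a true state in a finite set $\Theta$. At time $i$, agent $k$ sees a signal $\xi_{k,i}$ drawn from its likelihood $L_k(\cdot|\theta)$, where $\theta$ is the true state of its sub-network. We take the signals to be independent over time and across agents. Starting from priors $\mu_{k,0}$, the beliefs follow
\begin{equation}\label{rule}
\psi_{k,i}(\theta)=\frac{\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta)}{\sum_{\theta'}\mu_{k,i-1}(\theta')L_k(\xi_{k,i}|\theta')},
\qquad
\mu_{k,i}(\theta)=\sum_\ell a_{\ell k}\,\psi_{\ell,i}(\theta).
\end{equation}
An agent {\em discards} $\theta$ if $\mu_{k,i}(\theta)\to0$. Let $\Theta^\bullet$ be the set of true states of the senders. We say that {\em total influence} occurs if every receiving agent discards every state outside $\Theta^\bullet$. Suppose that the senders learn their states and that no receiving agent can distinguish its own true state from those in $\Theta^\bullet$. Then, by \cite{salami}, total influence occurs, and the limiting beliefs are read from the matrix $T_{SR}(I-T_{RR})^{-1}$.

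\subsection{Survival of the Truth}

Call a network {\em elementary} if it has the following properties:
\begin{itemize}
\item it consists of one sending agent with true state $\tb$ and one receiving sub-network with true state $\tc\neq\tb$;
\item the signals are binary, the weights are rational, and the likelihoods are rational and strictly positive;
\item the likelihood of every agent distinguishes its true state from every other state.
\end{itemize}
Each agent of such a network would learn its true state if it were left alone.

A two-counter machine has finitely many instructions. Each instruction tests both counters for zero and, depending on the outcome, changes each counter by at most one and jumps to another instruction or halts. By Minsky's theorem \cite[Ch.~14]{minsky}, there is a machine $\cU$ for which it is undecidable whether it halts from the counter values $(\nu,0)$. We fix such a machine and call $\nu$ its input.

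\begin{theorem}[Survival of the Truth Is Undecidable]\label{th1}
There are a finite set $\Theta$ and an algorithm that maps each integer $\nu\ge0$ to an elementary network over $\Theta$ such that, for all strictly positive priors:
\begin{enumerate}
\item[(i)] if $\cU$ does not halt on $\nu$, then almost surely $\limsup_{i\to\infty}\frac1i\log\mu_{k,i}(\tc)<0$ for every receiving agent $k$;
\item[(ii)] if $\cU$ halts on $\nu$, then almost surely $\limsup_{i\to\infty}\mu_{k,i}(\tc)>0$ for every receiving agent $k$.
\end{enumerate}
\end{theorem}
\noindent{\em Proof}: See Appendix~\ref{appE}, which uses the lemmas of the next two sections.\qd

In particular, the probability that the truth is discarded cannot be computed to within any error smaller than $1/2$, even for uniform priors. Moreover, the non-halting inputs are not recursively enumerable. Therefore, every sound system of finitely checkable certificates for the almost-sure loss of the truth misses some network in which this loss occurs.

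\begin{theorem}[Total Influence Is Undecidable]\label{th2}
Allow several sending and receiving sub-networks, where a receiving sub-network need not hear every sender. For the same set $\Theta$, uniform priors, binary signals, rational weights, and positive rational likelihoods, no algorithm distinguishes the networks in which total influence has probability one from those in which it has probability zero.
\end{theorem}
\noindent{\em Proof}: Take the network of Theorem~\ref{th1}. For each $\theta\notin\{\tb,\tc\}$, add a sending agent that has true state $\theta$ and can identify it. Add one receiving agent, forming its own sub-network, that gives equal weights to all senders. Now $\Theta^\bullet=\Theta\setminus\{\tc\}$. The new receiving agent discards $\tc$, and the original agents are unaffected. So total influence occurs exactly when the original receiving agents discard $\tc$.\qd

\section{Competition among States}

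Let $\Theta=\{\tb\}\cup\cH$ and $\cH=\cM\cup\{\tc\}$, where $\cM$ is a set of auxiliary states. Give each $\theta\in\cH$ a list $\mathcal R_\theta$ of one or two {\em rows}. A row of $\theta$ is a vector $c\in\mathbb Z_{\ge0}^{\cH}$ with $c(\theta)=1$. Define
\begin{equation}\label{f0}
f^0_\theta(x)=\log\sum_{c\in\mathcal R_\theta}\frac{2}{1+c\cdot x},\qquad x\in[0,5]^{\cH}.
\end{equation}
We want the beliefs to imitate the recursion $x_\theta\mapsto x_\theta2^{f_\theta^0(x)}$. We call $x_\theta$ the {\em level} of $\theta$ and $y_\theta=-\log x_\theta$ its {\em depth}.

We say that $j$ {\em inhibits} a row $c$ {\em at rate} $R$ if $c(j)=2^{R+1}-1$. To interpret this, consider a state with one row. Left alone, it rises from a large depth at unit speed and settles at level $1$. In the presence of an inhibitor at level $1$, it sinks at speed $R$.

\begin{lemma}[Realization]\label{lemR}
Given the rows and a rational $\varepsilon>0$, one can compute an elementary network, a receiving agent $k_0$, an integer $n_0$, and numbers $\sigma_\theta>0$ with the following properties. Fix positive priors and $i_0\in\{1,\dots,n_0\}$, and define the levels in round $t$ by
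\[
x_\theta(t)=\frac{\mu_{k_0,i_0+tn_0}(\theta)}{\sigma_\theta\,\mu_{k_0,i_0+tn_0}(\tb)},\qquad\theta\in\cH .
\]
There are i.i.d.\ finite-valued outcomes $\omega_t$, independent of $x(0)$ and the sender's signals, and smooth functions $f(\cdot,\omega)$ on $[0,5]^{\cH}$, such that:
\begin{enumerate}
\item[(a)] For almost every sequence of signals of the sender, there is $t_*$, not depending on the other signals, such that for $t\ge t_*$
\begin{equation}\label{rec}
x(t)\in[0,5]^{\cH},\qquad\|y(t+1)-y(t)+f(x(t),\omega_{t+1})\|\le2^{-t}.
\end{equation}
\item[(b)] Each outcome is good or bad, and bad outcomes have total probability at most $p$. For good outcomes, $\|f-f^0\|_{C^1}\le\varepsilon$. For all outcomes, $\|f_\theta\|_{C^1}\le B$ if $\theta\in\cM$, and $|f_\theta|\le B^\circ-1$ if $\theta\in\cH$. Here $B\ge1$ and $p(8^B+B^\circ)\le\varepsilon$.
\item[(c)] Let $J\subset\cM$ and $\theta\in\cM\setminus J$. On vectors $x$ supported in $J$, the joint law of the functions $(f_j(\cdot,\omega))_{j\in J\cup\{\theta\}}$ depends only on the restrictions to $J$ of the rows of these states. That is, it is the same for two pairs $(J,\theta)$ and $(J',\theta')$ under any relabeling that matches the restricted rows.
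\item[(d)] For each $U\subseteq\cM$, there is an outcome $\omega_U$ of positive probability with $f_\theta\le f^0_\theta-4$ for $\theta\in U$ and $|f_\theta-f^0_\theta|\le\varepsilon$ for $\theta\in\cM\setminus U$.
\end{enumerate}
\end{lemma}
\noindent{\em Proof}: See Appendix~\ref{appA}.\qd

Property (b) is approximate, but property (c) is exact. It is the source of all exact cancellations below.

\section{Simulating a Counter Machine}

\subsection{A Piecewise-Linear Map}

\begin{lemma}[Encoding]\label{lemF}
Let $|2^\nu\gamma-1|\le0.01$. There are a continuous, positively homogeneous, piecewise-linear map $F:\mathbb R^7\to\mathbb R^7$, two coordinates $e(\cdot)$ and $\tau(\cdot)$, a cone $\cK$ (not necessarily convex), and an integer $m$ such that:
\begin{enumerate}
\item[(a)] $e(F(v))\ge0$ for all $v$, $e(F(v))=e(v)$ for $v\in\cK$, and $F^m(v)=0$ for $v\notin\cK$.
\item[(b)] If $\cU$ halts on $\nu$, then $|\tau(v)|\le e(v)$ and $\tau(F(v))=2\tau(v)$ for $v\in\cK$.
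\item[(c)] If $\cU$ does not halt on $\nu$, there are $v_*$ and $\eta_*>0$ such that every finite or infinite sequence with $v^0=v_*$ and $\|v^{j+1}-F(v^j)\|\le\eta_*4^{-j}$ satisfies $e(v^j)\ge1/2$ throughout.
\item[(d)] A positive integer multiple of $F$ is a composition of $n_B\ge2$ blocks $v\mapsto M_2(M_1v)_+$. The matrices do not depend on $\nu$ or $\gamma$ and have entries in $\{0,\pm1\}$, except that one entry of one $M_1$ equals $\gamma$. In the last block, one coordinate of $M_1v$ equals the $e$-coordinate of the output.
\end{enumerate}
\end{lemma}
\noindent{\em Proof}: See Appendix~\ref{appB}.\qd

The objects $\cK$, $m$, and $\eta_*$ serve only in the analysis. The network is built from part (d).

\subsection{Registers and Phases}

A {\em register} $X$ consists of four auxiliary states $X^1,\dots,X^4$, called its {\em rails}. Its value is $D_X=y_{X^3}-y_{X^1}$. It is {\em tidy} if $y_{X^1}=y_{X^2}$ and $y_{X^3}=y_{X^4}$. The registers form $2n_B$ {\em banks}, arranged in a ring, with two banks for each block. The first has one register for each input of the block. The second has two registers for each coordinate of $M_1v$.

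A {\em pass} is the following sequence of {\em phases}: for each bank in order, one {\em read} phase for each of its registers, followed by one {\em pause}. A {\em cycle} consists of
\[
\text{a pass,\quad an \emph{erase} phase,\quad a second pass,\quad a \emph{verdict} phase.}
\]
Each phase of the cycle has its own auxiliary state, called its {\em clock}. The set $\cM$ consists of the rails, the clocks, a {\em guard} $g$, and a {\em rival} $h$. It does not depend on $\nu$.

Fix an integer $Z\ge10+\log(5|\cH|)$ and let $K=10^5Z$. Let $G$ be a large integer and $G'=Z+\lceil2^{-\nu}(G-Z)\rceil$. The states $g$ and $h$ have two rows each, and the other states have one. The off-diagonal entries are zero except for the following.
\begin{enumerate}
\item A clock inhibits all other clocks, except that of the next phase. The rate is $KG$ for the clock of a pause and $K$ otherwise.
\item A clock inhibits all rails at rate $Z$, except those of the register that it reads.
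\item Registers write on registers of the next bank, using inhibitions at rate $G$. In a {\em linear} write of $X$ on $Y$, the rail $X^1$ inhibits $Y^3,Y^4$ and the rail $X^3$ inhibits $Y^1,Y^2$. In a {\em bent} write, $X^1,X^2$ inhibit $Y^3,Y^4$ and $X^1,X^3$ inhibit $Y^1,Y^2$. A write with negative sign exchanges $Y^1,Y^2$ with $Y^3,Y^4$.

For each nonzero entry of $M_1$, the input register writes linearly, with the sign of the entry, on both registers of the corresponding coordinate. The entry $\gamma$ uses rate $G'$ in place of $G$. For each nonzero entry of $M_2$, the first of the two registers writes linearly on the output register with the sign of the entry, and the second makes a bent write with the opposite sign.
\item The first rows of $g$ and $h$ are inhibited at rate $Z$ by all clocks except the verdict clock. In these rows, $g$ and $h$ also inhibit each other at rate $Z$, while $X_*^1$ inhibits $h$ and $X_*^3$ inhibits $g$ at rate $G$. Here $X_*$ is a register of the last bank for the coordinate named in Lemma~\ref{lemF}(d). The second rows are inhibited at rate $Z$ by all clocks except the erase clock.
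\item The truth $\tc$ is inhibited at rate $200Z$ by $g$ and by all clocks except the verdict clock.
\end{enumerate}
Thus the truth can recover only during a verdict, and only if the rival keeps the guard down. The network of Theorem~\ref{th1} is obtained by applying Lemma~\ref{lemR} to these rows, with $\varepsilon\le10^{-3}/|\cH|$. The effective choice of $G$ and $\varepsilon$ is completed in Appendix~\ref{appD}, Step 4.

\subsection{Evolution of the Beliefs}

From now on, fix the priors and $i_0$, condition on the sender's signals, and enlarge $t_*$ so that $2^{-t_*}\le\varepsilon$. Choose $L_0\ge3$ with $2^{-L_0}\sum_jc(j)\le\varepsilon/2$ for every row $c$. A state is {\em deep} when its depth is at least $L_0$.

A {\em launch} is a round $t_0\ge t_*$ in which one clock is not deep and all other clocks have depth at least $L_1$, a large constant. The phase of that clock starts at $t_0$. Each phase ends, and the next starts, when the next clock ceases to be deep. Let $t_l$, $T_l$, and $K_l\in\{K,KG\}$ be the start, the length, and the clock rate of the $l$-th phase after the launch. Let $\zeta$ be the first $t$ such that, for some $s\in[t_0,t)$, the number of bad outcomes among $\omega_{s+1},\dots,\omega_t$ exceeds
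\begin{equation}\label{bad}
2p(t-s)+4\log(t-t_0+2).
\end{equation}

\begin{lemma}[Clock]\label{lemC}
Almost surely there is a launch with $\zeta=\infty$. After any launch, and until $\zeta$, every phase ends in finite time, and for all large $l$
\begin{equation}\label{lengths}
K_lT_l/12\le T_{l+1}\le12K_lT_l,\qquad t_{l+1}\le2T_l .
\end{equation}
\end{lemma}
\noindent{\em Proof}: See Appendix~\ref{appC}.\qd

Fix a launch and condition on the history up to it. We only need conclusions on $\{\zeta=\infty\}$, so we adopt a convention. If $\zeta$ arrives before the end of a phase or cycle, its errors are set to zero and every event asserted about it is deemed to occur.

Let $S_n$ be the round in which cycle $n$ starts. The cycle is {\em quiet} if $y_{\tc}\ge S_n$ throughout its verdict. The truth {\em surfaces} when $x_{\tc}\ge1/2$.

\begin{lemma}[One Cycle]\label{lemO}
For suitable $G$ and $\varepsilon$, computable from $\nu$, the following holds with the map $F$ of Lemma~\ref{lemF} for some admissible $\gamma$. There are $v_n\in\mathbb R^7$ and $s_n>0$, determined by the history up to $S_n$, and a constant $C_*$, such that for all large $n$ we have $s_n/C_*\le s_{n+1}\le s_n/32$ and, conditionally on that history:
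\begin{enumerate}
\item[(a)] There is an error $\Delta_n\ge0$ with mean at most $C_*s_n$ such that, if $e(F(v_n))>\Delta_n$, then cycle $n$ is quiet and $\|v_{n+1}-F^2(v_n)\|\le\Delta_n$.
\item[(b)] If $\|w\|\le\alpha s_n$, then with probability at least $c_\alpha$ cycle $n$ is quiet and $\|v_{n+1}-F(F(v_n)+w)\|\le C_*s_n$.
\item[(c)] If $e(F(v_n))\le\alpha s_n$, then with probability at least $c_\alpha$ the truth surfaces in cycle $n$.
\end{enumerate}
Here $\alpha>0$ is arbitrary. The constant $c_\alpha>0$ and the threshold on $n$ may depend on $\alpha$, but $C_*$ does not.
\end{lemma}
\noindent{\em Proof}: See Appendix~\ref{appD}.\qd

The network therefore iterates $F$ with noise of size $s_n$, and the noise can push in any direction. The truth is suppressed for as long as the computation stays above the noise.

\section{Conclusion}

With arithmetic averaging over weak graphs and informative receiving agents, it is undecidable whether the true state survives. A complete and computable description of the limiting beliefs must therefore restrict the model. Our networks are far too large to simulate, rely on exact symmetries, use many states, and have no self-loops in the receiving part. We have not settled the question for few states, for a bounded number of agents, or for positive self-weights. Nor does Theorem~\ref{th2} cover networks in which every receiving sub-network hears every sender.

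\appendices

\section{Proof of Lemma~\ref{lemR}}\label{appA}

The {\em odds} of $\theta$ in a belief $\mu$ are $\mu(\theta)/\mu(\tb)$. A Bayesian update multiplies them by $L(\xi|\theta)/L(\xi|\tb)$. We use small positive rational parameters $c_0,\eta,\sigma,\eta',p_0$, chosen in this order.

\emph{Boosters.} For $U\subseteq\cM$ and $b\ge1$, a $(U,b)$-booster is an agent whose signal equals $1$ with probability $1-p_0$ under $\tc$, with probability $(1-p_0)/2$ under the states in $U$, and with probability $(1-p_0)/(2b)$ under all other states. Signal $1$ multiplies the odds of the states in $U$ by $b$, and those of $\tc$ by $2b$. We call these factors {\em nominal}. Signal $0$ gives smaller factors, which lie in $[1/2,1]$ and $[p_0,2p_0]$ respectively. The odds of the states in $\cM\setminus U$ never change.

\emph{Branches.} Replace the zero entries of the rows by $c_0$. Let $c_0<c_1<\dots<c_L$ list $c_0$ and the positive entries. For each pattern $\ell\in\{c_0,\dots,c_L\}^{\cH}$ create $2|\cH|$ branches, and let $n_1$ be the total number of branches. Assign to each row of each state a separate branch whose pattern is that row; the state {\em owns} this branch. Let $g_{\beta\theta}=1$ if $\theta$ owns branch $\beta$, and $g_{\beta\theta}=\eta$ otherwise. A branch with pattern $\ell$ is a chain of the following agents:
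\begin{enumerate}
\item an $(\cM,b_1)$-booster;
\item a $(\{\theta\},c_l/c_{l-1})$-booster for each $\theta\in\cM$ and $l\ge1$ with $c_l\le\ell(\theta)$;
\item an $(\emptyset,b_2)$-booster;
\item a $(\{\theta\},c_l/c_{l-1})$-booster for each $\theta\in\cM$ and $l$ with $c_l>\ell(\theta)$;
\item a {\em selector}, which is a $(\{\theta\},1/\eta)$-booster if some $\theta\in\cM$ owns the branch, and an $(\emptyset,1/\eta)$-booster otherwise;
\item an $(\emptyset,b_3)$-booster.
\end{enumerate}
Each agent after the first listens only to its predecessor, with one exception, called the {\em gate}: the agent that follows item 3 gives weight $\delta$ to its predecessor and $1-\delta$ to the sender. All branches have the same length, which we denote by $n_0-1$. Items 2, 4, and 5 together apply to $\tc$ a nominal factor $\Gamma$ that is the same in all branches.

\emph{The panel.} There are $n_2$ further agents. Each gives weight $1/n_1$ to the last agent of each branch, and the first agent of each branch gives weight $1/n_2$ to each of them. The panel agents share one belief from time $1$ on, and $k_0$ is any of them. Their signals equal $1$ with probability $q^2$ under $\tb$, $q$ under $\tc$, and $1/2$ under the states in $\cM$, where $q=1/(32\Gamma^2)$. Let $A_\theta$ be the mean, under $\tc$, of the factor that such an agent applies to the odds of $\theta$. Then $A_{\tc}=2/(1+q)\le2$, whereas $A_\theta=\bar A\ge1/(2q)$ for all $\theta\in\cM$. This gap offsets the advantage that the boosters give to the truth. The receiving sub-network is connected, and each of its agents distinguishes $\tc$ from all other states.

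\emph{Scaling.} Set $\sigma_\theta=\sigma$ for $\theta\in\cM$, and
\[
\sigma_{\tc}=2\Gamma\sigma,\qquad b_1=\frac{c_0}{\bar A\sigma},\qquad\delta=\frac{2n_1\sigma\eta}{c_L}.
\]
For small $\sigma$ we have $b_1\ge1$ and $\delta<1$. For $\theta\in\cM$, the nominal factors of branch $\beta$ before and after the gate are
\begin{equation}\label{nominal}
\frac{\ell_\beta(\theta)}{A_\theta\sigma_\theta}\qquad\text{and}\qquad\frac{2n_1\sigma_\theta g_{\beta\theta}}{\delta\,\ell_\beta(\theta)} .
\end{equation}
In each branch we choose $b_2,b_3\ge1$ so that (\ref{nominal}) also holds for $\tc$. This is possible for the following reason. Before the gate, the other agents contribute at most $2b_1\Gamma\le c_0/(8\Gamma\sigma)$, and the required factor is at least $c_0/(4\Gamma\sigma)$. After the gate, they contribute at most $\Gamma$, and the required factor is at least $2\Gamma$.

\emph{One round.} A belief travels from the panel back to the panel in $n_0$ steps. Let $\omega$ collect the signals of the receiving agents that it meets. Suppose first that the sender's belief is concentrated on $\tb$. Then a gate maps odds $u$ to $\delta u/(1+(1-\delta)\sum_ju_j)$.

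Write the odds that enter the branches as $A_\theta\sigma_\theta a_\theta x_\theta$. The factor $a_\theta$ depends on $x$ and on the fraction $\phi$ of panel signals equal to $1$. As $\sigma\to0$, it converges in $C^1$ on $[0,5]^{\cH}$, uniformly in $\phi\in[0,1]$, to a positive affine function of $\phi$ that equals $1$ at $\phi=q$. Let $\chi_{\beta\theta},\chi'_{\beta\theta}\in(0,1]$ be the ratios of the realized factors to the nominal ones, before and after the gate. The odds that leave branch $\beta$ are
\begin{equation}\label{out}
o_{\beta\theta}=\sigma_\theta x_\theta\,\frac{2n_1a_\theta\,g_{\beta\theta}\,\chi_{\beta\theta}\chi'_{\beta\theta}}{1+(1-\delta)\sum_j\ell_\beta(j)\chi_{\beta j}a_jx_j}.
\end{equation}
The new odds of the panel are $\sum_\beta\pi_\beta o_{\beta\theta}$, where the weights $\pi_\beta$ sum to one and are proportional to $1/(1+\sum_jo_{\beta j})$. Hence the level of $\theta$ is multiplied by
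\begin{equation}\label{fdef}
2^{f_\theta(x,\omega)}=a_\theta\sum_\beta n_1\pi_\beta\,\frac{2g_{\beta\theta}\,\chi_{\beta\theta}\chi'_{\beta\theta}}{1+(1-\delta)\sum_j\ell_\beta(j)\chi_{\beta j}a_jx_j}.
\end{equation}
For all $x\ge0$ and all $\omega$, (\ref{out}) gives $o_{\beta\theta}\le2n_1\sigma_\theta g_{\beta\theta}/((1-\delta)\ell_\beta(\theta))$. Thus $n_1\pi_\beta=1+O(\sigma)$, and the new level is at most $(1+O(\sigma))(4+2n_1\eta/c_0)\le4.5$.

\emph{Proof of (b) and (d).} Call $\omega$ good if every booster sees $1$ and $|\phi-q|\le\eta'$. Then all $\chi$ and $\chi'$ equal one. Taking $c_0,\eta,\sigma,\eta'$ small in turn makes the function $f$ in (\ref{fdef}) as close to (\ref{f0}) in $C^1$ as we wish.

For an arbitrary outcome and $\theta\in\cM$, the ratios $\chi_{\beta\theta},\chi'_{\beta\theta}$ are bounded below independently of $p_0$ and $n_2$. This gives a bound $B$ that is independent of $p_0$ and $n_2$. For $\tc$ we obtain $B^\circ=O(1+\log(1/p_0))$. By Chebyshev's inequality we can choose $n_2$ so that $p=O(p_0)$. A small $p_0$ now gives (b).

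For $\omega_U$, take a good outcome and change to $0$ the signals of the selectors in the branches owned by states in $U$. Then $g_{\beta\theta}\chi'_{\beta\theta}\le\eta$ for all $\beta$ and $\theta\in U$, which gives (d) for small $\eta$. All these choices are effective, since they only require bounds on explicit rational functions with positive denominators on a box.

\emph{Proof of (c).} Let $x$ be supported in $J$. Then $\pi_\beta$ and the denominators in (\ref{fdef}) involve only states in $J$. The factors $a_j$, $j\in\cM$, are all equal and depend on $x$ only through the sum of its entries. The state $\theta\notin J$ enters only through $g_{\beta\theta}$ and the product $\chi_{\beta\theta}\chi'_{\beta\theta}$. This product is unaffected by $\ell_\beta(\theta)$, which merely decides on which side of the gate each booster of $\theta$ stands.

Consequently, the law of the contribution of a branch depends only on its restricted pattern $\ell_\beta|_J$ and on which state of $J\cup\{\theta\}$, if any, owns it. The signals of different branches and of the panel are independent. Every restricted pattern occurs in the same number of branches, and the owned branches have the restricted rows as their restricted patterns. This proves (c).

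\emph{Proof of (a).} Let $b_0$ be the smallest positive weight times the smallest likelihood in the receiving sub-network. Every receiving agent listens to some receiving agent, so all its beliefs and intermediate beliefs at time $i$ are at least a constant times $b_0^i$. Let the sender's signal equal $1$ with probability $1/2$ under $\tb$ and $b_0^2/64$ under every other state. By the law of large numbers, the sender's odds are eventually below $(b_0/3)^i$. The actual belief after a gate then differs from the idealized one by a relative error $O(3^{-i})$ in each entry. Bayesian updates and averages are Lipschitz in the log-odds, so (\ref{rec}) follows.\qd

\section{Proof of Lemma~\ref{lemF}}\label{appB}

Number the instructions of $\cU$ by $1,\dots,m_0$, with $1$ the initial one, and let $0$ stand for halting. A counter with value $n$ is represented by $2^{-n}$. Write $v=(e,a,w)$ with $w=(q,r_1,r_2,\tau,b)$. Here $e$ is a unit of scale, $a$ is an alarm, $q$ is the instruction, $r_1,r_2$ are the counters, $\tau$ is a timer, and $b$ stores the setting of the timer. We first define $F$ for $e=1$.

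Call a number {\em low} if it lies in $[-0.7,0.7]$ and {\em high} if it lies in $[0.8,1.2]$. Consider the finitely many boxes in which $|q-j|\le1/3$ for one $j\in\{1,\dots,m_0\}$, each of $r_1,r_2,\tau$ is specified to be low or high, and $|b|\le2$. On these boxes let
\[
\Phi(w)=\begin{cases}(1,\ \gamma,\ 1,\ b/2,\ b/2)&\text{if $\tau$ is high (a \emph{restart}),}\\
(j',\ 2^{-d_1}r_1,\ 2^{-d_2}r_2,\ 2\tau,\ b)&\text{if $\tau$ is low.}\end{cases}
\]
Here $j'$ and $d_1,d_2$ are the jump and the counter changes of instruction $j$, with ``high'' read as ``zero.'' To extend $\Phi$ to $\mathbb R^5$, truncate the affine formula of each box entrywise at $\pm(m_0+3)(1-10\,\mathrm{dist}(w,\text{box}))_+$ and add the results. The boxes are at least $0.1$ apart, so this is an extension.

Let $P_0$ be the set where $|q-j|\le1/4$ for some $j\in\{1,\dots,m_0\}$, $r_1,r_2,\tau\in[0,0.6]\cup[0.9,1.1]$, and $b\in[0,1.1]$. With $[\cdot]$ denoting truncation to $[0,1]$, put
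\begin{equation}\label{Fdef}
F(1,a,w)=\Big([2-2a],\ \big[12\,\mathrm{dist}(w,P_0)+(4a-1)_+\big],\ \Phi(w)\Big).
\end{equation}
This is an expression in sums, rational multiples, maxima, minima, and additive constants. Multiplying each additive constant by $e_+$ defines a homogeneous $F$ on $\mathbb R^7$, which vanishes for $e\le0$.

\emph{Proof of (d).} Maxima and minima can be written with positive parts. Each sum, difference, integer multiple, or positive part is one block, in which the other stored values are carried along by $u=u_+-(-u)_+$. Division by an integer is replaced by multiplication of all other stored values by that integer. The number $\gamma$ is needed once, to form $(\gamma e)_+$. Finally, append an identity block.

\emph{Unsound vectors.} Call $v$ {\em sound} if $e>0$, $a\le e/2$, and $w/e$ lies in a box. For sound $v$ we have $e(F(v))=e(v)$. If $e>0$ and $v$ is not sound, the second coordinate of $F(v)$ equals $e$ and the first is at most $e$. Then $e(F^2(v))=0$. Hence $F^3(v)=0$ for every $v$ that is not sound.

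\emph{The halting case.} Suppose that $\cU$ halts after $N_0$ steps. Let $\cK$ consist of the sound vectors with $\tau/e$ low. Then (b) is immediate. For (a), it remains to bound the time for which an orbit can stay sound after a restart. After any restart, the orbit reproduces the run of $\cU$ on $\nu$, with $r_1/e$ within one percent of the correct power of two. It reaches $q=0$, which is not sound, unless it restarts again within $N_0$ steps. Each restart halves $b$. After $N_0+2$ restarts we have $|\tau|=|b|\le2^{-N_0-1}e$, and the timer stays low for $N_0$ steps. So the orbit ceases to be sound within a time that depends only on $N_0$.

\emph{The non-halting case.} Let $\cK$ consist of all sound vectors, so that (a) holds with $m=3$. Let $v_*=(1,0,1,1,1,1,1)$. Its exact orbit performs longer and longer initial segments of the run of $\cU$. Along this orbit, $e=1$, $a=0$, and $w\in P_0$. At step $j$, each of $r_1,r_2,\tau,b$ is at least $2^{-\nu-j-1}$ and is within one percent of a power of two that does not exceed $1$.

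For a perturbed sequence, we claim by induction that it visits the same boxes, with $w/e\in P_0$ and $a/e\le1/4$. While this holds, $e$ stays within $2\eta_*$ of $1$, and $a$ and $q$ are reset at every step, so their errors are $O(\eta_*)$. Doubling, halving, and copying preserve the relative errors of $r_1,r_2,\tau,b$, and a restart gives $r_1,r_2$ the relative error of $e$. The perturbation at step $j$ adds at most $\eta_*2^{\nu+2-j}$ to these relative errors. All errors are thus uniformly small if $\eta_*$ is small. This closes the induction and proves (c).\qd

\section{Proof of Lemma~\ref{lemC}}\label{appC}

\subsection{Pathwise Estimates}

Call a state {\em open} if all inhibitors of one of its rows are deep. Let $t_0\le s\le t<\zeta$ and $E_t=C\log(t-t_0+2)$, where $C$ does not depend on $t_0$ or $L_1$. For the rates $R\ge Z$ in use, we claim:
\begin{enumerate}
\item[(E1)] $y_\theta(t)\ge y_\theta(s)-3(t-s)-E_t$.
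\item[(E2)] If $\theta$ is open on $[s,t)$, then $y_\theta(t)\le(y_\theta(s)-(t-s)/2)_++E_t$. Moreover, $x_\theta\ge1/2$ in all but $3y_\theta(s)_++(t-s)/100+E_t$ of these rounds.
\item[(E3)] If each row of $\theta$ is inhibited at rate at least $R$ by a state $j$ that is open on $[s,t)$, then $y_\theta(t)\ge y_\theta(s)+R(t-s)/2-C\max_jy_j(s)_+-E_t$, the maximum being over these one or two states.
\item[(E4)] If, in one row of $\theta$, all inhibitors of rate above $R$ are deep on $[s,t)$, then $y_\theta(t)\le y_\theta(s)+2R(t-s)+E_t$.
\end{enumerate}
By (\ref{bad}) and Lemma~\ref{lemR}(b), the bad rounds change a depth by at most $2\varepsilon(t-s)+E_t$ in total. So it suffices to examine good rounds.

The bound $f^0_\theta\le2$ gives (E1). In the setting of (E4) we have $f_\theta^0\ge-R-\log(5|\cH|)-1\ge-2R+9$, which gives that claim. In a good round, the level of an open state changes from $x$ to at least
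\begin{equation}\label{open}
2^{-3\varepsilon}\,\frac{2x}{1+x}.
\end{equation}
Its depth therefore falls by at least $3/4$ whenever it exceeds $3$. Applying this from the last time at which the depth was at most $3$, or from $s$ if there is none, gives the first part of (E2). Also, $(y_\theta-0.6)_+$ falls by at least $0.4$ in a good round with $x_\theta<1/2$, and it vanishes after a good round with $x_\theta\ge1/2$. This gives the second part. Finally, in the setting of (E3), the depth of $\theta$ grows by at least $R-3$ in each good round in which the inhibitors have level at least $1/2$. The other rounds are counted by (E2) and (\ref{bad}).

\subsection{Existence of a Launch}

If all clocks stayed deep forever, they would all be open, and (\ref{open}) and the law of large numbers would drive their depths to $-\infty$. So there are infinitely many rounds in which some clock $\kappa$ is not deep.

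From such a round, repeat the outcome $\omega_U$, where $U$ is the set of the other clocks. These sink by at least $2$ per round. After a bounded time $\kappa$ is open and obeys (\ref{open}). A bounded number of repetitions thus produces a launch.

The number $N_b$ of bad outcomes in $n$ rounds satisfies $\E2^{N_b}\le(1+p)^n\le2^{2pn}$. By Markov's inequality and a union bound, $\zeta$ is finite with conditional probability at most $\sum_{n\ge1}n(n+2)^{-4}<1/2$. Hence the conditional probability that some launch has $\zeta=\infty$ exceeds a positive constant infinitely often. By L\'evy's zero--one law, such a launch exists almost surely.

\subsection{Lengths of the Phases}

Let $\kappa_l$ be the clock of phase $l$. We show by induction that at time $t_l$ all clocks other than $\kappa_{l-1},\kappa_l$ have depth at least $\bar L=\max(L_1,t_l-t_0)$. This holds at the launch.

The clock $\kappa_l$ is open while these clocks are deep. By (E3), for large $L_1$, none of them ceases to be deep before $\kappa_{l+1}$ does. So $\kappa_l$ is open throughout the phase. By (E3) again, $\kappa_{l-1}$ is deep after $O(\log\bar L)$ rounds, and from then on $\kappa_{l+1}$ is open. If $Y\ge\bar L$ is the depth of $\kappa_{l+1}$ at $t_l$, then (E1) and (E2) give $Y/4\le T_l\le4Y$.

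At time $t_{l+1}$, all clocks other than $\kappa_l,\kappa_{l+1}$ have depth at least $K_lT_l/3\ge\bar L+T_l$. This closes the induction and gives $T_{l+1}\ge K_lT_l/12$. In particular, $t_{l+1}\le2T_l$ for large $l$. By (E4), the depth of any clock at $t_{l+1}$ is at most
\[
C+\sum_{l'\le l}\big(2K_{l'}T_{l'}+O(\log t_{l'+1})\big)\le3K_lT_l
\]
for large $l$. This gives the remaining bound in (\ref{lengths}).\qd

\subsection{Depths of the Other States}

We record some consequences for Appendix~\ref{appD}. By (E3), a state whose rows are all inhibited by $\kappa_l$ satisfies
\begin{equation}\label{hand}
y_\theta(t)\ge y_\theta(t_l)+Z(t-t_l)/2-O(\log t)\qquad\text{during phase $l$.}
\end{equation}
Let $l$ be large and $T=T_{l-1}$, so that $t_l\le2T$ and $T_l\ge8000ZT$. At time $t_l$:
\begin{align}
ZT/3\le y_{X^a}&\le T_l/10&&\text{if phase $l$ reads $X$,}\label{b1}\\
ZT/3\le y_g,\,y_h&\le5ZT&&\text{if it is an erase or verdict phase,}\label{b2}\\
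66ZT\le y_{\tc}&\le1000ZT&&\text{if it is a verdict phase.}\label{b3}
\end{align}
The lower bounds follow from (E3) in phase $l-1$. The upper bounds in (\ref{b2}) and (\ref{b3}) follow from (E4) on $[t_0,t_l]$, using the second rows of $g$ and $h$. For (\ref{b1}), let $l'$ be the last pause before $l$. By (\ref{hand}), the rails that write on $X$ are deep from time $t_{l'}+O(\log t_{l'})$ to the end of phase $l$. Apply (E4) with $R=G$ before that time and with $R=Z$ afterwards. This bounds the depth by $GT_{l'}+5ZT$, which is at most $T_l/10$ because $T_l\ge KGT_{l'}/12$.

\section{Proof of Lemma~\ref{lemO}}\label{appD}

Write $S=S_n$. By (\ref{lengths}), each phase of the cycle lasts between $S$ and $CS$ rounds. We write $O_*$ for an error whose absolute value has mean at most $C\sqrt S$, given the history at the start of the phase in which it is incurred. Depths have bounded increments, so any $O(\sqrt S)$ rounds contribute only $O_*$.

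Call a state {\em remote} if its depth is at least $\sqrt S$. By (\ref{hand}), a state whose rows are all inhibited by the current clock is remote after the first $O(\sqrt S)$ rounds of the phase. By (E2), the next clock is remote except in the last $O(\sqrt S)$ rounds. We absorb these initial and final rounds into the errors.

For $J\subset\cM$, a {\em $J$-stretch} is an interval of at most $CS$ rounds, delimited by stopping times, in which all states outside $J$ are remote. In a $J$-stretch, setting the levels outside $J$ to zero changes each $f_\theta$, $\theta\in\cM$, by $O(2^{-\sqrt S})$. The error in (\ref{rec}) is smaller still.

Let $d$ be the vector that consists of all depth differences within each register and of the guard's lead $D_g=y_h-y_g$.

\subsection*{Step 1: Pauses and Erase Phases}

Suppose that $\theta,\theta'\in\cM\setminus J$ have the same rows after restriction to $J$. By Lemma~\ref{lemR}(c), $\E f_\theta(x,\omega)=\E f_{\theta'}(x,\omega)$ for $x$ supported in $J$. So, in a $J$-stretch,
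\begin{equation}\label{twin}
\text{$y_\theta-y_{\theta'}$ is a martingale with bounded increments, up to a total error $O(1)$,}
\end{equation}
and it changes by $O_*$.

Taking $J$ to be the clock alone shows that a pause changes $d$ by $O_*$. In an erase phase, take $J$ to consist of the clock, $g$, and $h$. Then the differences within registers change by $O_*$. Both $g$ and $h$ are open in this phase, so by (E2) and (\ref{b2}) they end it at depth $O(\log S)$. Thus $D_g$ is reset to $O(\log S)$.

\subsection*{Step 2: Exact Average Rates}

Let $J\subset\cM$ be a nonempty set of states that have one row each and do not inhibit one another. We show that there are numbers $r(\theta|J)$, for $\theta\in\cM\setminus J$, with these properties:
\begin{enumerate}
\item[(R1)] $r(\theta|J)$ depends only on the rows of $\theta$ restricted to $J$, up to relabeling of $J$.
\item[(R2)] $r(\theta|J)=f^0_\theta(\mathbf 1_J)+O(\varepsilon)$, with an absolute constant, where $\mathbf 1_J$ is the indicator vector of $J$.
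\item[(R3)] In a $J$-stretch that starts with the states of $J$ at depth at most $2\sqrt S$, the depth $y_\theta$ falls by $r(\theta|J)$ times the length of the stretch, up to $O_*$.
\end{enumerate}
With zero levels outside $J$, one round maps the depths $z\in[-\log5,\infty)^J$ to a point $\Psi_\omega(z)$ of the same convex set. Let $\Omega(z)=\max(1,\max_j2^{z_j})$, and let $\rho$ be the complete path metric with length element $\Omega(z)\|dz\|$. Straight paths give $\rho(z,0)\le5\Omega(z)$.

For $f^0$, the map sends $2^{z_j}$ to $(2^{z_j}+1)/2$. Its Jacobian has norm at most $\Omega/(1+\Omega)$, and the new value of $\Omega$ is at most $(1+\Omega)/2$. So it multiplies $\rho$-lengths by at most $1/2$. By Lemma~\ref{lemR}(b), the corresponding factor for $\Psi_\omega$ is at most $(1+8\varepsilon)2^{\varepsilon}/2$ for good outcomes and $(1+4B)2^B$ for bad ones. Hence
\begin{equation}\label{contr}
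\E\rho(\Psi_\omega(z),\Psi_\omega(z'))\le0.7\rho(z,z'),\qquad\E\,\Omega(\Psi_\omega(z))^2\le0.4\,\Omega(z)^2+C .
\end{equation}
The transition operator $\mathcal P$ is thus a contraction in the Wasserstein metric. It has a unique stationary law $\pi_J$ with a finite first moment. Put $\bar f_\theta=\E f_\theta(\cdot,\omega)$ and $r(\theta|J)=\int\bar f_\theta\,d\pi_J$.

Property (R1) follows from Lemma~\ref{lemR}(c). Stationarity gives $\int\rho(z,0)\,d\pi_J\le\E\rho(\Psi_\omega(0),0)/0.3=O(\varepsilon)$. Since $f^0_\theta$ is $1$-Lipschitz in $z$ and $\bar f_\theta=f^0_\theta+O(\varepsilon)$, we obtain (R2).

By (\ref{contr}), the function $V=\sum_{j\ge0}(\mathcal P^j\bar f_\theta-r(\theta|J))$ is $\rho$-Lipschitz, satisfies $|V|\le C\Omega$, and solves $V-\mathcal PV=\bar f_\theta-r(\theta|J)$. Let $z_t$ be the actual depths of the states in $J$ during the stretch, so that $z_{t+1}=\Psi_{\omega_{t+1}}(z_t)+O(2^{-\sqrt S})$. The conditional mean of $\Omega(z_{t+1})^2$ is then at most $\Omega(z_t)^2/2+C$.

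Discard the first $\lceil4\sqrt S\rceil$ rounds. For each later $t$, the mean of $\Omega(z_t)^2$ on the event that the stretch lasts until $t$ is at most $C$. So the sum of $\Omega(z_t)^2$ over the rest of the stretch has mean at most $CS$. Over these rounds, $\sum_t(f_\theta-r(\theta|J))$ is the sum of three terms:
\begin{itemize}
\item a martingale with increments $f_\theta-\bar f_\theta(z_t)+V(\Psi_{\omega_{t+1}}(z_t))-\mathcal PV(z_t)$, each of size $O(\Omega(z_t))$;
\item the difference of the values of $V$ at the two ends;
\item an error $O(2^{-\sqrt S}\sum_t\Omega(z_t))$.
\end{itemize}
Each is $O_*$, which proves (R3).

\subsection*{Step 3: Read Phases}

Suppose that the phase reads $X$. By (\ref{b1}) and (E2), the four rails of $X$ start at a depth of order $S$, cease to be remote in the first quarter of the phase, and then stay at depth at most $2\sqrt S$. They end the phase at depth $O(\log S)$, so the differences within $X$ are erased.

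Number these rails in the order in which they cease to be remote, and let $d_1,\dots,d_4$ be their initial depths. Let $J_a$ consist of the clock and the first $a$ rails. The phase splits into $J_a$-stretches for $a=0,\dots,4$. By (R1) and (R2), the rails of $X$ outside $J_a$ rise at a common rate $u_a=1+O(\varepsilon)$. By (R3), the length of the $J_a$-stretch is $(d_{a+1}-d_a)/u_a+O_*$ for $a=1,2,3$.

For $J_0$ and $J_4$, property (R1) shows that the four rails of any other register have equal rates, and so do $g$ and $h$. These two stretches therefore change $d$ only by $O_*$. Up to $O_*$, and up to a shift common to its register or to the pair $g,h$, the depth of such a state $\theta$ changes by
\begin{equation}\label{read}
-\sum_{a=1}^3r(\theta|J_a)\,\frac{d_{a+1}-d_a}{u_a}.
\end{equation}
Define the {\em ideal read} to be the map on $d$ that sorts the rails of $X$ by depth, applies (\ref{read}), and sets the differences within $X$ to zero. It is continuous and piecewise linear, hence Lipschitz. The actual order of the rails may differ from the sorted order. However, the actual stretch lengths are exactly the ideal ones for a vector of depths within $O_*$ of $(d_1,\dots,d_4)$. So the phase acts on $d$ as the ideal read, up to $O_*$.

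\subsection*{Step 4: A Pass}

Suppose that $X$ is tidy with value $D$. Only $a=2$ contributes to (\ref{read}). The rails in $J_2$ are $X^1,X^2$ if $D>0$, and $X^3,X^4$ if $D<0$. Let $\varrho_j=-r(\theta|J_2)$ for a rail $\theta$ of another register that is inhibited at rate $G$ by $j$ of these two rails. By (R1), $\varrho_j$ and $u_2$ are {\em exactly} the same for all registers. By (R2),
\[
\varrho_j=\log\big(2^Z+j(2^G-\tfrac12)\big)+O(\varepsilon).
\]
Put $\lambda=(\varrho_1-\varrho_0)/u_2$ and $\tilde\lambda=(\varrho_2-\varrho_1)/u_2$. A linear write adds $\lambda D$ to the value of its target. A bent write adds $\tilde\lambda D$ if $D>0$ and $\lambda D$ if $D<0$. Their difference is
\[
(\lambda-\tilde\lambda)D_+ .
\]
The write at rate $G'$ adds $\gamma\lambda D$, and we take this as the definition of $\gamma$. The register $X_*$ adds $\lambda_*D$ to $D_g$ for a constant $\lambda_*$.

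By (R2), as $G\to\infty$ and $\varepsilon\to0$, we have $\lambda/G\to1$, $\tilde\lambda\to1$, $\lambda_*\to1$, and $\gamma\to2^{-\nu}$, with explicit error bounds. We choose $G$ and $\varepsilon$ so that $u_a,\lambda_*>0$, so that $\lambda$ and $\lambda-\tilde\lambda$ are at least $G/2$, and so that $|2^\nu\gamma-1|\le0.01$.

An {\em ideal pass} is the composition of the ideal reads. Each bank is erased before it is written on again, and all writes treat $Y^1,Y^2$ alike and $Y^3,Y^4$ alike. So, {\em for any input}, an ideal pass leaves bank $1$ tidy and all differences in the other banks equal to zero. Suppose that the input already has this form, with values $v$ in bank $1$ and $D_g=0$. Each block is then computed exactly, up to the factor $\lambda(\lambda-\tilde\lambda)$. The output is
\begin{equation}\label{pass}
\text{bank 1}=\Lambda F(v),\qquad D_g=\Lambda'e(F(v)),
\end{equation}
with constants $\Lambda\ge(G/2)^{2n_B}$ and $\Lambda'>0$.

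Apply an ideal pass to the actual vector $d$ at time $S_n$, and denote the resulting values in bank $1$ by $\Lambda^{2n}v_n$. Put $s_n=\sqrt{S_n}/\Lambda^{2n}$. A cycle has $4n_B$ pauses, so (\ref{lengths}) gives $S_{n+1}\le C_0G^{4n_B}S_n$, where $C_0$ is explicit and independent of $G$ and $\varepsilon$. We take $G$ so large that $\sqrt{C_0}\,G^{2n_B}\le(G/2)^{4n_B}/32$. Then $s_n/\Lambda^2\le s_{n+1}\le s_n/32$. This completes the choice of parameters.

By Steps 1 and 3, at the start of the verdict $d$ is within $O_*$ of the output (\ref{pass}) for $v=\Lambda^{2n}v_n$.

\subsection*{Step 5: The Verdict}

Let $T\ge S$ be the length of the preceding pause, and let $t'$ be the first time at which $g$ or $h$ ceases to be remote. Both are open until then, apart from $O(\log S)$ initial rounds. By (\ref{b2}) and (E2), $t'$ comes within $10ZT+O(\log S)$ rounds. By (\ref{b3}) and (E1), the truth has depth at least $35ZT$ up to $t'$. By (\ref{twin}), $D_g$ has changed by $O_*$ up to $t'$.

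Suppose that $D_g(t')\ge C_1\sqrt S$, where $C_1$ is a large constant. Then $y_g(t')\le\sqrt S$, and $g$ is open as long as $h$ is deep. The first row of $h$ is inhibited by $g$ and the second by the clock. By (E3), $h$ stays deep to the end of the phase. Applying (E3) to the truth, which $g$ inhibits, shows that its depth stays above $30ZT$. So the cycle is quiet. In this case (\ref{twin}), with $J$ consisting of the clock, $g$, and $h$, shows that the differences within registers change by $O_*$ during the verdict.

Suppose instead that $D_g(t')\le-C_1\sqrt S$. By the same argument, $g$ stays deep. Then the truth is open, and it surfaces by (E2) and (\ref{b3}).

The vector $v_{n+1}$ is obtained from the differences within registers by a Lipschitz map. Part (a) of the lemma now follows from (\ref{pass}), with $\Delta_n$ equal to $C\Lambda^{-2n}$ times the sum of $\sqrt S$ and the absolute errors of the cycle.

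\subsection*{Step 6: Steering by the Noise}

Consider the pause that precedes the verdict. By (\ref{twin}), the change of $d$ in this pause is, up to $O(\sqrt S)$, the image under a fixed surjective linear map of the martingale with increments
\[
I_t=\big(f_\theta(x(t),\omega_{t+1})-\bar f_\theta(x(t))\big)_{\theta\in\cM}.
\]
By Lemma~\ref{lemR}(d), the vectors $f(x,\omega_{\{j\}})-f(x,\omega_\emptyset)$, $j\in\cM$, restricted to $\cM$, form a matrix with diagonal entries at most $-3$ and other entries at most $2\varepsilon$ in absolute value. This matrix is uniformly diagonally dominant. So the conditional covariance $\Sigma_t$ of $I_t$ has a uniformly bounded inverse.

Let $\|u\|\le\alpha'$. Define a new probability law by the density
\[
\prod_t\Big(1+\frac{u^{\mathsf T}\Sigma_t^{-1}I_t}{\sqrt S}\Big),
\]
where the product runs over the first $S$ rounds of the pause. For large $S$ the density is positive, has mean one, and has second moment at most $\exp(C\alpha'^2)$. Under the new law, $I_t$ has conditional mean $u/\sqrt S$ in these rounds and zero afterwards. By Chebyshev's inequality, the sum of the $I_t$ over the pause is within $C\sqrt S$ of $\sqrt S\,u$ with new probability at least $1/2$, where $C$ does not depend on $\alpha'$. By the Cauchy--Schwarz inequality, the same event has original probability at least $\exp(-C\alpha'^2)/4$.

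Thus the pause adds any prescribed vector of size $O(\sqrt S)$ to $d$, up to an error $C\sqrt S$, with probability bounded below. By Markov's inequality, the errors of the cycle before this pause are at most $C\sqrt S$ with conditional probability at least $1/2$, and the same is true of the errors after it.

For (b), prescribe the tidy change $\Lambda^{2n+1}w$ in bank $1$, and add a large constant times $\sqrt S$ to $D_g$. Since $e(F(v_n))\ge0$, Step 5 makes the cycle quiet, and (\ref{pass}) gives the bound on $v_{n+1}$. For (c), the ideal value of $D_g$ is at most $\Lambda'\alpha\sqrt S$. Subtract from it a sufficiently large multiple of $\sqrt S$ and apply Step 5.\qd

\section{Proof of Theorem~\ref{th1}}\label{appE}

We keep the conditioning and the convention of Lemma~\ref{lemO}. Below, ``with good probability'' means with conditional probability bounded below by a positive constant that does not depend on the (large) index of the cycle.

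Say that the errors are {\em calm from $n$} if $\Delta_{n+j}\le4C_*16^{-j}s_n$ for all $j\ge0$. The conditional mean of $\Delta_{n+j}$ given the history up to $S_n$ is at most $C_*32^{-j}s_n$. By Markov's inequality, the errors are calm from $n$ with conditional probability at least $1/2$.

\emph{Step 1: Leaving an arbitrary configuration.} Call an index $n'$ {\em spent} if $\|F^{m+1}(v_{n'})\|\le C's_{n'}$, where $C'$ is a large constant. We claim that from any large $n$, with good probability, either a later index is spent or all later cycles are quiet. In the halting case we claim that a later index is spent with good probability.

Since $e(F(v_n))\ge0$, we can choose $w$ with $\|w\|\le3C_*s_n$ such that $z=F(v_n)+w$ has $e(z)\ge3C_*s_n$ and $|\tau(z)|\ge3C_*s_n$. By Lemma~\ref{lemO}(b), with good probability $\|v_{n+1}-F(z)\|\le C_*s_n$ and the errors are calm from $n+1$. The sum of these later errors is at most $C_*s_n/2$.

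If $z\notin\cK$, then $n+1$ is spent, because $F^m(z)=0$ and $F$ is Lipschitz. If $z\in\cK$, then $e(v_{n+1})\ge2C_*s_n$. Consider the indices $j\ge n+1$ for as long as both $v_j$ and $F(v_j)$ lie in $\cK$. By Lemma~\ref{lemF}(a), Lemma~\ref{lemO}(a), and induction, these cycles are quiet and $e(v_j)$ stays within $C_*s_n/2$ of $e(v_{n+1})$. If this sequence of indices ends, the first index at which the condition fails has $F^{m+1}(v_j)=0$ and is spent.

In the halting case the sequence must end. Indeed, Lemma~\ref{lemF}(b) gives $|\tau(v_{n+1})|\ge5C_*s_n$ and $|\tau(v_{j+1})|\ge4|\tau(v_j)|-\Delta_j\ge2|\tau(v_j)|$, whereas $|\tau(v_j)|\le e(v_j)$ stays bounded. This proves the claims.

\emph{Step 2: Falling to the noise level.} At the first spent index after $n$, apply Lemma~\ref{lemO}(b) with $w=0$ in $m+1$ successive cycles. The map $F$ is Lipschitz, $F(0)=0$, and consecutive values of $s_j$ are comparable. So with good probability we reach an index $n''$ with $\|v_{n''}\|\le C''s_{n''}$.

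\emph{Step 3: The halting case.} By Lemma~\ref{lemO}(c), the truth surfaces in cycle $n''$ with good probability. Therefore, from every large $n$, it surfaces at some later time with good probability. By L\'evy's zero--one law, it surfaces infinitely often, almost surely on $\{\zeta=\infty\}$.

\emph{Step 4: The non-halting case.} Write $s=s_{n''}$ and let $\alpha$ be a large constant. Apply Lemma~\ref{lemO}(b) with $w=\alpha sv_*-F(v_{n''})$. With good probability, $\|v_{n''+1}-\alpha sF(v_*)\|\le C_*s$ and the errors are calm from $n''+1$. Consider the sequence
\[
v_*,\quad\frac{v_{n''+1}}{\alpha s},\quad\frac{F(v_{n''+1})}{\alpha s},\quad\frac{v_{n''+2}}{\alpha s},\quad\frac{F(v_{n''+2})}{\alpha s},\quad\dots
\]
We show by induction that it satisfies the hypothesis of Lemma~\ref{lemF}(c). The first error is at most $C_*/\alpha\le\eta_*$. Suppose that the hypothesis holds up to the term $F(v_j)/(\alpha s)$, where $j=n''+1+i$. Then $e(F(v_j))\ge\alpha s/2>\Delta_j$. By Lemma~\ref{lemO}(a), cycle $j$ is quiet and the next error is at most $\Delta_j/(\alpha s)\le\eta_*4^{-2i-2}$. So all cycles after $n''$ are quiet.

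Together with Step 1, this shows that from every large $n$, with good probability, all but finitely many cycles are quiet. By L\'evy's zero--one law, this holds almost surely on $\{\zeta=\infty\}$. After a quiet verdict in cycle $n$, (\ref{hand}) keeps the depth of the truth above $S_n/2$ until the next verdict, which ends by round $CS_n$. Hence $\liminf_{t\to\infty}y_{\tc}(t)/t>0$.

\emph{Step 5: Returning to the agents.} There are countably many possible launch times, and by Lemma~\ref{lemC} one of them almost surely has $\zeta=\infty$. The conclusions of Steps 3 and 4 therefore hold almost surely, for each of the finitely many values of $i_0$, and after averaging over the sender's signals.

The levels are eventually bounded, so the panel's belief in $\tc$ is within constant factors of $x_{\tc}$. The belief in $\tc$ of any other receiving agent is at least a constant times the panel's belief a fixed number of steps earlier. It is at most a constant times that belief, plus an exponentially small contribution from the sender. This proves (i) and (ii). The set $\Theta$ does not depend on $\nu$, and the network is computable from $\nu$ by Lemmas~\ref{lemR} and~\ref{lemO}.\qd

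\begin{thebibliography}{99}
\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' {\em Games and Economic Behavior}, vol. 76, 2012.
\bibitem{zhao} X. Zhao and A. H. Sayed, ``Learning over social networks via diffusion adaptation,'' in {\em Proc. Asilomar Conf. Signals, Systems and Computers}, 2012.
\bibitem{kayaalp} M. Kayaalp, Y. \.{I}nan, E. Telatar, and A. H. Sayed, ``On the arithmetic and geometric fusion of beliefs for distributed inference,'' arXiv:2204.13741.
\bibitem{salami} H. Salami, B. Ying, and A. H. Sayed, ``Social learning over weakly-connected graphs,'' arXiv:1609.03703.
\bibitem{control} H. Salami, B. Ying, and A. H. Sayed, ``Belief control strategies for interactions over weakly-connected graphs,'' arXiv:1801.05479.
\bibitem{matta} V. Matta, V. Bordignon, A. Santos, and A. H. Sayed, ``Interplay between topology and social learning over weak graphs,'' arXiv:1910.13905.
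\bibitem{hazla} J. H\c{a}z{\l}a, A. Jadbabaie, E. Mossel, and M. A. Rahimian, ``Reasoning in Bayesian opinion exchange networks is PSPACE-hard,'' arXiv:1809.01077.
\bibitem{andrade} G. P. Andrade, R. Frongillo, and G. Piliouras, ``No-regret learning in games is Turing complete,'' arXiv:2202.11871.
\bibitem{gamarnik} D. Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' {\em Mathematics of Operations Research}, vol. 27, 2002.
\bibitem{katz} D. Gamarnik and D. Katz, ``Stability of Skorokhod problem is undecidable,'' arXiv:1007.1694.
\bibitem{braverman} M. Braverman, A. Grigo, and C. Rojas, ``Noise vs computational intractability in dynamics,'' arXiv:1201.0488.
\bibitem{leslie} P. H. Leslie and J. C. Gower, ``The properties of a stochastic model for two competing species,'' {\em Biometrika}, vol. 45, 1958.
\bibitem{may} R. M. May and W. J. Leonard, ``Nonlinear aspects of competition between three species,'' {\em SIAM J. Applied Mathematics}, vol. 29, 1975.
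\bibitem{blondel} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' {\em J. Computer and System Sciences}, vol. 62, 2001.
\bibitem{benaim} M. Bena\"{\i}m and S. J. Schreiber, ``Persistence and extinction for stochastic ecological models with internal and external variables,'' {\em J. Mathematical Biology}, vol. 79, 2019.
\bibitem{diaconis} P. Diaconis and D. Freedman, ``Iterated random functions,'' {\em SIAM Review}, vol. 41, 1999.
\bibitem{minsky} M. L. Minsky, {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\end{thebibliography}

\end{document}
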